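# Bounds for nested coherent risk measures under reordering of Gaussian and strongly log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested law invariant coherent risk measure depends on the order in which the $T$ stages of the data are revealed. We ask how large it can be when this order may be chosen. Consider the average of centered jointly normal variables with mean variance one and mean covariance $r\ge0$. We show that its nested risk, averaged over all orders, is at most the value computed by Xin and Shapiro in the equicorrelated case. Up to an additive constant, the same example is extremal for all Lipschitz costs at once. In particular, every nondegenerate normal vector of total variance one has an order in which the nested risk of each 1-Lipschitz cost exceeds its mean by at most $\kappa(\log T-\log\log T)+O(1)$, where $\kappa$ is the risk of a standard normal variable. This is sharp, whereas a prescribed order can give a multiple of $\kappa\sqrt T$. We also give logarithmic bounds for most orders of scalar normal data, and for the nested Average Value-at-Risk of suitably ordered strongly log-concave data.

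**Key Words:** Nested risk measures, Average Value-at-Risk, order of information, Cholesky factorization, log-concavity

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_T)$ be a random vector in $\mathbb R^d$ made up of $T\ge2$ blocks $\xi_t\in\mathbb R^{d_t}$, called *stages*. The stages are *scalar* if every $d_t=1$. Let $\rho$ be a real valued law invariant risk measure on the space $L_p$, $p\in[1,\infty)$, of a nonatomic probability space. We assume throughout that $\rho$ is coherent [2]. That is, it is monotone, subadditive and positively homogeneous, and $\rho(Z+c)=\rho(Z)+c$ for constants $c$. The basic example is
$$\mathsf{AV@R}_\alpha(Z)=\sup\{\mathbb E[\zeta Z]:0\le\zeta\le\alpha^{-1},\ \mathbb E[\zeta]=1\},\qquad\alpha\in(0,1).$$
For a standard normal variable $N$ we put $\kappa:=\rho(N)$ and $\nu:=\rho(N^2)^{1/2}$. Since $\rho\ge\mathbb E$ (e.g., [15]) and $N\le(N^2/\nu+\nu)/2$, we have $\nu\ge1$ and $0\le\kappa\le\nu$.

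Write $\rho_{|\mathcal F}(Z)$ for the value of $\rho$ at the conditional distribution of $Z$ given $\mathcal F$. An *order* is a permutation $\pi$ of $\{1,\dots,T\}$. It determines the sigma algebras $\mathcal F_k:=\sigma(\xi_{\pi(1)},\dots,\xi_{\pi(k)})$ and the nested risk measure
$$\rho^\pi(Z):=\rho\big(\rho_{|\mathcal F_1}(\cdots\rho_{|\mathcal F_{T-1}}(Z)\cdots)\big).\tag{1.1}$$

Xin and Shapiro [17] proved that $\rho^\pi\le\mathsf{AV@R}_{\alpha^T}$ for $\rho=\mathsf{AV@R}_\alpha$. They tested this bound on the average $\bar\xi:=T^{-1}\sum_t\xi_t$ of a vector $\xi\sim N(0,\Sigma_r)$, where $\Sigma_r:=(1-r)I+r\mathbf 1\mathbf 1^{\mathsf T}$. For every $\rho$ they found that $\rho(\bar\xi)=\kappa A_T(r)$ and $\rho^\pi(\bar\xi)=\kappa B_T(r)$, where
$$A_T(r)^2=\frac{1+(T-1)r}{T},\qquad B_T(r)=A_T(r)^2\Bigg(1+\sum_{k=1}^{T-1}\sqrt{\frac{1-r}{(1+kr)(1+(k-1)r)}}\Bigg).\tag{1.2}$$

In that example the order is irrelevant. In general it matters, and it can be a decision, as when correlated projects are inspected one at a time. This suggests the following question. *Once the order may be chosen, can any dependence structure be worse than the equicorrelated one?*

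For normal data the answer is essentially no. Let $\xi\sim N(0,\Sigma)$ with $\Sigma$ positive definite. In section 3 we show that if the stages are scalar, the diagonal entries of $\Sigma$ have mean one and the other entries have mean $r\ge0$, then
$$\frac1{T!}\sum_\pi\rho^\pi(\bar\xi)\le\kappa B_T(r).\tag{1.3}$$
Our main result, in section 4, gives one order that serves all Lipschitz costs. Define the *premium*
$$\mathcal P^\pi:=\sup\big\{\rho^\pi(F(\xi))-\mathbb E[F(\xi)]:F\text{ is 1-Lipschitz in the Euclidean norm}\big\}.$$
Let $\tau:=\operatorname{tr}\Sigma$, and now define $r\in[0,1)$ by $A_T(r)^2=\max\{\|\Sigma\|/\tau,1/T\}$, where $\|\cdot\|$ is the spectral norm. Then, for stages of any dimensions,
$$\min_\pi\mathcal P^\pi\le\sqrt\tau\,\big(\kappa B_T(r)+18\nu\big).\tag{1.4}$$
For $\Sigma=\Sigma_r$ every order has $\mathcal P^\pi\ge\sqrt\tau\,\kappa B_T(r)$. Moreover, $\sup_rB_T(r)=\log T-\log\log T+O(1)$.

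For normal data we also determine which decay of the eigenvalues guarantees a bound free of $T$. For $\mathsf{AV@R}_\alpha$ we extend the upper bounds on the premium, with a larger constant, to strongly log-concave data. Section 5 treats a uniformly random order of scalar normal stages. Section 6 shows that normal marginals alone do not suffice.

Earlier comparisons of nested and static risk either hold for every filtration [17] or concern a given scenario tree [11]. For normal data the closest work is by Engsner, Lindholm and Lindskog [9]. They evaluate nested functionals of a Gaussian sum for a given filtration, and bound the resulting margin by $\sqrt T$ times its static value. No bound valid for all orders can improve on the rate $\sqrt T$ (see Example 1). We know of no earlier bounds for the best order or for a random one. Related work in matrix analysis is discussed where it is used.

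## 2 Covariance representations

From now on $\Sigma$ is a positive definite $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We put $s_m:=\sum_{i>m}\lambda_i$, so that $s_0=\tau$. The symbol $\preceq$ denotes the semidefinite order.

Given $\pi$, let $U_k$ be the set of coordinates outside the first $k$ revealed stages. Let $R_k$ be the inverse of the principal submatrix $(\Sigma^{-1})_{U_k}$, padded with zeros to size $d\times d$. If $\xi\sim N(0,\Sigma)$, then $R_k$ is the conditional covariance matrix of $\xi$ given $\mathcal F_k$. Thus $R_0=\Sigma$, $R_T=0$ and $\Delta_k:=R_{k-1}-R_k\succeq0$. Define
$$K^\pi(w):=\sum_{k=1}^T\sqrt{w^{\mathsf T}\Delta_kw},\qquad K^\pi:=\max_{\|w\|=1}K^\pi(w),\qquad\Gamma^\pi:=\sum_{k=1}^T\sqrt{\frac{\|R_{k-1}\|}{k-1/2}}.$$
For scalar stages, $K^\pi$ is the $\ell_\infty\to\ell_2$ norm of the lower triangular Cholesky factor of the permuted matrix. The first formula below is known (cf., [9],[17]).

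**Proposition 2.1** *If $\xi\sim N(0,\Sigma)$, then $\rho^\pi(w^{\mathsf T}\xi)=\kappa K^\pi(w)$ and*
$$\kappa K^\pi\le\mathcal P^\pi\le\kappa K^\pi+3\nu\sqrt\tau.\tag{2.1}$$

**Proof.** Let $X_k:=\mathbb E[\xi|\mathcal F_k]$. The increment $D_k:=X_k-X_{k-1}$ has distribution $N(0,\Delta_k)$ and is independent of $\mathcal F_{k-1}$. Hence
$$\rho_{|\mathcal F_{k-1}}(w^{\mathsf T}X_k)=w^{\mathsf T}X_{k-1}+\kappa\sqrt{w^{\mathsf T}\Delta_kw}.$$
This gives the first formula and the left inequality.

For the right inequality we adapt Blackwell's approachability argument [4]. Consider the ellipsoids $\mathcal E_k:=\{\kappa\Delta_k^{1/2}u:\|u\|\le1\}$ and their sums $G_k:=\mathcal E_1+\dots+\mathcal E_k$, with $G_0=\{0\}$. Let $q_k$ be the distance from $X_k$ to $G_k$.

Condition on $\mathcal F_{k-1}$, and let $y$ be $X_{k-1}$ minus its nearest point in $G_{k-1}$. Choose $z\in\mathcal E_k$ with $y^{\mathsf T}z=\kappa\sqrt{y^{\mathsf T}\Delta_ky}$. Then
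$$q_k^2\le\|y+D_k-z\|^2\le q_{k-1}^2+2y^{\mathsf T}(D_k-z)+2\|D_k\|^2+2\|z\|^2.$$
The conditional risk of $y^{\mathsf T}(D_k-z)$ is zero. Diagonalizing $\Delta_k$ and using subadditivity gives $\rho(\|D_k\|^2)\le\nu^2\operatorname{tr}\Delta_k$. Also $\|z\|^2\le\nu^2\operatorname{tr}\Delta_k$. Therefore
$$\rho_{|\mathcal F_{k-1}}(q_k^2)\le q_{k-1}^2+4\nu^2\operatorname{tr}\Delta_k,$$
and so $\rho^\pi(q_T^2)\le c^2$ with $c:=2\nu\sqrt\tau$. As $q_T\le(q_T^2/c+c)/2$, we obtain $\rho^\pi(q_T)\le c$.

The support function of $G_T$ is $\kappa K^\pi(\cdot)$, so $\|\xi\|\le\kappa K^\pi+q_T$. It remains to note that a 1-Lipschitz $F$ satisfies $F(\xi)-\mathbb E[F(\xi)]\le\|\xi\|+\mathbb E\|\xi\|\le\|\xi\|+\sqrt\tau$. ∎

Let $0=\gamma_0<\gamma_1\le\dots\le\gamma_T$ and $v_k:=w^{\mathsf T}R_kw$. The inequality $2\sqrt x\le\gamma^{-1}+\gamma x$ and summation by parts give
$$2K^\pi(w)\le\sum_{k=1}^T\Big[\frac1{\gamma_k}+\gamma_k(v_{k-1}-v_k)\Big]=\sum_{k=1}^T\Big[\frac1{\gamma_k}+(\gamma_k-\gamma_{k-1})v_{k-1}\Big].\tag{2.2}$$
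In particular, take $\gamma_k:=u_1+\dots+u_k$ with $u_j:=[(j-1/2)\|R_{j-1}\|]^{-1/2}$. We have $1/\gamma_k\le k^{-2}\sum_{j\le k}1/u_j$ and $\sum_{k\ge j}k^{-2}\le(j-1/2)^{-1}$. Hence these weights satisfy
$$\sum_{k=1}^T\frac1{\gamma_k}\le\Gamma^\pi,\qquad\sum_{k=1}^T(\gamma_k-\gamma_{k-1})\|R_{k-1}\|=\Gamma^\pi.\tag{2.3}$$
It follows that
$$K^\pi\le\Gamma^\pi.\tag{2.4}$$

The quantity $\Gamma^\pi$ controls the premium beyond the normal case. We call $\xi$ *strongly log-concave with matrix $\Sigma$* if it has a density proportional to $\exp\{-\frac12x^{\mathsf T}\Sigma^{-1}x-W(x)\}$ with $W:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex. An example is $N(0,\Sigma)$ conditioned on a convex set of positive volume.

**Proposition 2.2** *If $\xi$ is strongly log-concave with matrix $\Sigma$ and $\rho=\mathsf{AV@R}_\alpha$, then*
$$\mathcal P^\pi\le\sqrt{2\log(1/\alpha)}\;\Gamma^\pi.$$

**Proof.** Put $h:=\log(1/\alpha)$. Jensen's inequality gives the entropic bound (cf., [1])
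$$\mathsf{AV@R}_\alpha(Y)\le\gamma^{-1}\big(h+\log\mathbb E[e^{\gamma Y}]\big),\qquad\gamma>0.\tag{2.5}$$
We also use the Bakry–Émery logarithmic Sobolev inequality (e.g., [5]). It states that a density $e^{-V}$, with $V(x)-\|x\|^2/(2c)$ convex, satisfies
$$\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le2c\,\mathbb E\|\nabla f\|^2.$$
Following Herbst, take $f=e^{\gamma F/2}$ with $F$ 1-Lipschitz. The inequality then shows that the derivative of $\gamma^{-1}\log\mathbb E[e^{\gamma F}]$ in $\gamma$ is at most $c/2$.

For $k<T$, the conditional density of the unrevealed coordinates given $\mathcal F_k$ satisfies this assumption with $c=\|R_k\|$. Let
$$\Lambda_k(\gamma):=\gamma^{-1}\log\mathbb E[e^{\gamma F(\xi)}|\mathcal F_k],\qquad\Lambda_k(0):=\mathbb E[F(\xi)|\mathcal F_k].$$
For any weights as in (2.2), inequality (2.5) and the bound on the derivative give
$$\rho_{|\mathcal F_{k-1}}(\Lambda_k(\gamma_k))\le\frac h{\gamma_k}+\Lambda_{k-1}(\gamma_k)\le\frac h{\gamma_k}+\frac{\gamma_k-\gamma_{k-1}}2\|R_{k-1}\|+\Lambda_{k-1}(\gamma_{k-1}).$$
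Iterate this from $\Lambda_T(\gamma_T)=F(\xi)$ down to $\Lambda_0(0)=\mathbb E[F(\xi)]$. The result follows by taking the weights of (2.3) multiplied by $\sqrt{2h}$. ∎

## 3 An exact bound for the sample average

All the matrices in the next result have the same total variance and give the same static risk $\rho(\bar\xi)=\kappa A_T(r)$. The averaging step in the proof is a version of Maurey's empirical method (cf., [14]).

**Proposition 3.1** *Let $\xi\sim N(0,\Sigma)$ have scalar stages. Suppose that $\operatorname{tr}\Sigma=T$ and that the off-diagonal entries of $\Sigma$ have mean $r\in[0,1)$. Then (1.3) holds. Consequently, the maximum of $\min_\pi\rho^\pi(\bar\xi)$ over these matrices equals $\kappa B_T(r)$. If $r>0$ and $\kappa>0$, then equality holds in (1.3) only for $\Sigma=\Sigma_r$.*

**Proof.** Let $\theta:=A_T(r)^2=\operatorname{Var}(\bar\xi)$ and
$$v_k^\pi:=\operatorname{Var}(\bar\xi|\mathcal F_k)=\min_{c\in\mathbb R^k}\operatorname{Var}\Big(\bar\xi-\sum_{j\le k}c_j\xi_{\pi(j)}\Big).\tag{3.1}$$
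For $\Sigma_r$ the minimizer has all its entries equal to $\theta/(1+(k-1)r)$, and the minimum is
$$v_k^*=\theta-\frac{\theta^2k}{1+(k-1)r}.$$
Substitute the same vector $c$ into (3.1) for the given $\Sigma$. The average over $\pi$ of the covariance matrix of $(\xi_{\pi(1)},\dots,\xi_{\pi(T)})$ is $\Sigma_r$, and $\bar\xi$ is symmetric in the stages. Hence
$$\frac1{T!}\sum_\pi v_k^\pi\le v_k^*.\tag{3.2}$$

The decrements of $v_k^*$ are
$$v_0^*-v_1^*=\theta^2,\qquad v_k^*-v_{k+1}^*=\frac{\theta^2(1-r)}{(1+kr)(1+(k-1)r)},\quad k\ge1.$$
They are nonincreasing because $r\ge0$, and their square roots sum to $B_T(r)$. Thus we may use the weights $\gamma_k:=(v_{k-1}^*-v_k^*)^{-1/2}$ in (2.2). Averaging over $\pi$ and applying (3.2), we get
$$\frac1{T!}\sum_\pi K^\pi(\mathbf 1/T)\le\frac12\sum_{k=1}^T\Big[\frac1{\gamma_k}+\gamma_k(v_{k-1}^*-v_k^*)\Big]=B_T(r).$$
This proves (1.3). For $\Sigma_r$ every order attains the bound.

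Now suppose that equality holds, with $r>0$ and $\kappa>0$. The weights are strictly increasing, so the substituted vector $c$ is optimal in (3.1) for every $\pi$ and $1\le k<T$. Equality in (2.2) also gives $v_0^\pi-v_1^\pi=\theta^2$.

The optimality condition for $k=1$ reads $\operatorname{Cov}(\bar\xi,\xi_i)=\theta\Sigma_{ii}$. Hence $v_0^\pi-v_1^\pi=\theta^2\Sigma_{ii}$ for $i=\pi(1)$, and so every $\Sigma_{ii}=1$. This settles the case $T=2$. For $T\ge3$ the condition for $k=2$ reads $\theta=\theta(1+\Sigma_{ij})/(1+r)$, so $\Sigma_{ij}=r$ for all $i\ne j$. ∎

The case $r<0$ is not covered, but no growth in $T$ occurs there. Indeed, the Cauchy–Schwarz inequality then gives $\rho^\pi(\bar\xi)\le\kappa\sqrt T A_T(r)\le\kappa$ in every order.

## 4 Upper bounds for Lipschitz costs

Averaging controls one linear cost at a time. To control all costs we need an order in which every $\|R_k\|$ is small, with the correct leading constant.

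Bounds on $\|R_k\|$ for a prescribed $k$ are studied in column subset selection [6],[7], where equicorrelated matrices are a standard hard instance. Spectral norm bounds for the randomly pivoted Cholesky method [8] are given in [10]. The construction below combines the sampling rule and the expected residual formula of [8] with a moving barrier in the manner of Batson, Spielman and Srivastava [3]. The negative cubic term in (4.2) is what gives the leading constant one for all $m$ at once.

In this section and the next, expectations refer to the randomness used to choose the order.

**Proposition 4.1** *For every $\Sigma\succ0$ there is a random order such that, for all $1\le k\le T$ and all integers $m\ge0$,*
$$\mathbb E\|R_{k-1}\|\le\frac{s_m}k+\frac{2(m+1)\tau}{k^{4/3}}.\tag{4.1}$$

**Proof.** Start with $b_0:=0$ and $C_0:=\Sigma$. Suppose that $j<T$ stages have been chosen, that $(\Sigma^{-1})_{U_j}-b_jI$ is positive definite, and that $C_j$ is its padded inverse.

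For $0<\delta<1/\|C_j\|$, the matrix $H:=C_j(I-\delta C_j)^{-1}$ is the padded inverse of the positive definite matrix $(\Sigma^{-1})_{U_j}-(b_j+\delta)I$. On this interval $\delta\operatorname{tr}H$ increases from $0$ to $\infty$. Fix $\delta$ so that $\delta\operatorname{tr}H=1$, and put
$$x_j:=1/\delta=\operatorname{tr}H,\qquad b_{j+1}:=b_j+\delta.$$
Choose the next stage $t$ among the remaining ones with probability $\delta\operatorname{tr}H_{tt}$, where subscripts refer to blocks. By the Schur complement formula,
$$C_{j+1}:=H-H_{\cdot t}H_{tt}^{-1}H_{t\cdot}$$
is the padded inverse of $(\Sigma^{-1})_{U_{j+1}}-b_{j+1}I$. The construction can therefore be continued, and it ends with $C_T=0$.

Let $\mathbb E_j$ denote expectation given the first $j$ choices. We have $H_{tt}^{-1}\succeq I/\operatorname{tr}H_{tt}$. Also, $H$ and $C_j$ commute, and $H-C_j=\delta C_jH\succeq0$. Hence
$$\mathbb E_j[C_{j+1}]\preceq H-\delta H^2=C_j-\delta^2C_jH^2\preceq C_j-C_j^3/x_j^2.\tag{4.2}$$
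Taking expectations, and then summing the traces, we obtain
$$\mathbb E[C_j]\preceq\Sigma,\qquad\sum_{j<T}\mathbb E\big[\|C_j\|^3/x_j^2\big]\le\tau.\tag{4.3}$$

Next,
$$x_j=\operatorname{tr}C_j+\delta\operatorname{tr}(C_jH)\le\operatorname{tr}C_j+\|C_j\|.$$
In particular $\mathbb E[x_j]\le2\tau$. Hölder's inequality and (4.3) now give
$$\sum_{j<k}\mathbb E\|C_j\|\le\tau^{1/3}\Big(\sum_{j<k}\mathbb E[x_j]\Big)^{2/3}\le2\tau k^{2/3}.$$
Let $\Pi$ be the projection onto the orthogonal complement of the $m$ leading eigenvectors of $\Sigma$, with $\Pi=0$ if $m\ge d$. Then $x_j\le\operatorname{tr}(\Pi C_j)+(m+1)\|C_j\|$, and $\mathbb E[\operatorname{tr}(\Pi C_j)]\le s_m$ by (4.3). Thus
$$\sum_{j<k}\mathbb E[x_j]\le ks_m+2(m+1)\tau k^{2/3}.$$
Finally, $(\Sigma^{-1})_{U_{k-1}}\succ b_kI$ and $b_k=\sum_{j<k}1/x_j$. It follows that $\|R_{k-1}\|\le1/b_k\le k^{-2}\sum_{j<k}x_j$, which proves (4.1). ∎

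**Proposition 4.2** *Let $\theta:=\lambda_1/\tau$ and $\log_+x:=\max\{\log x,0\}$. Then*
$$\min_\pi\Gamma^\pi\le\sqrt\tau\,\Big(\sqrt{1-\theta}\,\log_+(\theta T)+15\Big),\tag{4.4}$$
$$\min_\pi\Gamma^\pi\le26\sum_{m=0}^{T-1}\frac{\sqrt{s_m}}{m+1}.\tag{4.5}$$

**Proof.** By scaling we may assume that $\tau=1$. For the random order of Proposition 4.1, Jensen's inequality gives
$$\mathbb E[\Gamma^\pi]\le\sum_{k=1}^Tg_k,\qquad g_k:=\sqrt{\frac{\mathbb E\|R_{k-1}\|}{k-1/2}}.$$
We repeatedly use the inequality $f(k-1/2)\le\int_{k-1}^kf$ for convex $f$.

Let $n:=\lceil1/\theta\rceil$. Since $\|R_{k-1}\|\le\theta$, the terms with $k\le n$ sum to at most $2\sqrt{\theta n}\le2\sqrt2$. For $k>n$, inequality (4.1) with $m=1$ gives
$$g_k\le\sqrt{1-\theta}\,(k-1/2)^{-1}+2(k-1/2)^{-7/6}.$$
These terms sum to at most $\sqrt{1-\theta}\log_+(T/n)+12$. This proves (4.4).

For (4.5), note that $g_1\le\sqrt2$. For $k\ge2$ use (4.1) with the integer $m\ge1$ such that $m^6<k\le(m+1)^6$. Then $m+1\le2k^{1/6}$, and so
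$$g_k\le\sqrt{s_m}\,(k-1/2)^{-1}+2(k-1/2)^{-13/12}.$$
The second summands add up to at most $24$. For a given $m$, the first summands add up to at most $6\sqrt{s_m}\log(1+1/m)\le12\sqrt{s_m}/(m+1)$. Only $m<T$ occur, and $\sqrt2+24<26\sqrt{s_0}$. ∎

We can now prove the main result.

**Proposition 4.3** *Let $\xi\sim N(0,\Sigma)$, and define $r\in[0,1)$ by $A_T(r)^2=\max\{\lambda_1/\tau,1/T\}$. There is an order $\pi$, depending only on $\Sigma$ and the partition into stages, such that for every $\rho$,*
$$\mathcal P^\pi\le\sqrt\tau\,\big(\kappa B_T(r)+18\nu\big).$$
*For $\Sigma=\Sigma_r$ every order has $\mathcal P^\pi\ge\sqrt\tau\,\kappa B_T(r)$. Moreover, as $T\to\infty$,*
$$\sup_{0\le r<1}B_T(r)=\log T-\log\log T+O(1).\tag{4.6}$$

**Proof.** We first show that for $r\in[0,1)$ and $\theta=A_T(r)^2$,
$$\sqrt{1-\theta}\,\log(\theta T)\le B_T(r)\le\sqrt{1-\theta}\,\log(\theta T)+15.\tag{4.7}$$
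The left inequality is trivial for $r=0$. For $r>0$ apply $(b-a)/\sqrt{ab}\ge\log(b/a)$ with $a=1+(k-1)r$ and $b=1+kr$. Summing over $k$ in (1.2) gives
$$B_T(r)\ge(\theta/r)\sqrt{1-r}\,\log(\theta T),$$
and the left inequality follows because $\theta\ge r$.

The matrix $\Sigma_r$ has $\tau=T$ and $\lambda_1/\tau=\theta$. In every order it satisfies
$$K^\pi\ge K^\pi(\mathbf 1/\sqrt T)=\sqrt\tau\,B_T(r).$$
Together with (2.4) and (4.4), this gives the right inequality of (4.7). Together with (2.1), it gives the asserted lower bound on $\mathcal P^\pi$.

For a general $\Sigma$ take an order minimizing $\Gamma^\pi$. By (4.4) and (4.7) we have $\Gamma^\pi\le\sqrt\tau(B_T(r)+15)$. The upper bound on $\mathcal P^\pi$ follows from (2.1), (2.4) and $\kappa\le\nu$.

Finally, let $T\ge3$ and $L:=\log T$. As $r$ varies, $\theta$ runs through $[1/T,1)$. Since $\sqrt{1-\theta}\le1-\theta/2$, the left side of (4.7) is at most
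$$L-\big[\log(1/\theta)+\theta L/2\big]+1\le L-\log(L/2).$$
At $\theta=1/L$ it is at least $L-\log L-1$. This proves (4.6). ∎

The same order works for every strongly log-concave $\xi$ with matrix $\Sigma$. By Proposition 2.2, its $\mathsf{AV@R}_\alpha$ premium is at most $\sqrt{2\log(1/\alpha)}$ times either of the bounds (4.4) and (4.5). The ratio of this constant to $\kappa=\mathsf{AV@R}_\alpha(N)$ tends to one as $\alpha\downarrow0$.

The bound (4.5) is also sharp, up to a constant factor.

**Proposition 4.4** *Let $\sigma_0\ge\sigma_1\ge\cdots$ be positive numbers, and let $T$ be a power of two. There is a positive definite $T\times T$ matrix with $s_m\le\sigma_m$ for all $m$ such that, in every order,*
$$K^\pi(\mathbf 1/\sqrt T)\ge\frac1{42}\sum_{m=0}^{T-1}\frac{\sqrt{\sigma_m}}{m+1}.$$

The proof is in the Appendix. For $\kappa>0$, combining it with (2.1), (2.4) and (4.5) gives the following criterion. The premium in the best order is bounded uniformly over all $T$ and all nondegenerate normal vectors with $s_m\le\sigma_m$ if and only if $\sum_m\sqrt{\sigma_m}/(m+1)<\infty$.

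## 5 Upper bounds for a random order

The order of section 4 requires knowledge of $\Sigma$. If the stages are scalar and have equal variances, a uniformly random order achieves the same worst case rate $\sqrt\tau\log T$, with a larger constant. Reordering was used in [13] to control the triangular part of a matrix, rather than its Cholesky factor.

**Proposition 5.1** *Let the stages be scalar and $\Sigma_{ii}\le1$ for all $i$. Then all but at most a fraction $1/(T+1)$ of the orders satisfy*
$$K^\pi\le5\sqrt T\,(1+\log T).$$
*For these orders and $\xi\sim N(0,\Sigma)$, we have $\mathcal P^\pi\le\sqrt T\,[5\kappa(1+\log T)+3\nu]$ for every $\rho$.*

**Proof.** Taking $\gamma_k=ck$ in (2.2) and minimizing over $c>0$ gives
$$(K^\pi)^2\le(1+\log T)\,\Big\|\sum_{k=0}^{T-1}R_k\Big\|.\tag{5.1}$$
Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,T\}$. Listing the indices by first appearance produces a uniformly random order $\pi$. With $e_i$ denoting the coordinate vectors, put
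$$M_k:=(\Sigma+I)^{-1}+\sum_{j\le k}e_{i_j}e_{i_j}^{\mathsf T},\qquad S:=\sum_{k=0}^{T-1}M_k^{-1}.$$
The number $w^{\mathsf T}R_kw$ is the maximum of $2w^{\mathsf T}x-x^{\mathsf T}\Sigma^{-1}x$ over $x$ supported on $U_k$. Such $x$ vanish at $i_1,\dots,i_k$, so they satisfy $x^{\mathsf T}M_kx\le x^{\mathsf T}\Sigma^{-1}x$. Hence $R_k\preceq M_k^{-1}$, and it suffices to bound $\|S\|$.

Since $e_i^{\mathsf T}M_k^{-1}e_i\le2$, we have $M_k\preceq M_{k+1}\preceq3M_k$. Also $M_0\succeq I/(T+1)$ and $M_T\preceq(T+1)I$. By operator monotonicity of the logarithm, the matrices $Y_k:=\log M_{k+1}-\log M_k$ satisfy
$$0\preceq Y_k\preceq(\log3)I,\qquad\sum_{k<T}Y_k\preceq2\log(T+1)\,I.\tag{5.2}$$
Let $u:=e_{i_{k+1}}$. The integral formula for the logarithm and the Sherman–Morrison formula give
$$Y_k=\int_0^\infty\frac{(M_k+tI)^{-1}uu^{\mathsf T}(M_k+tI)^{-1}}{1+u^{\mathsf T}(M_k+tI)^{-1}u}\,dt.$$
The denominator is at most $3$. Writing $\mathbb E_k$ for expectation given $i_1,\dots,i_k$, we obtain $\mathbb E_k[Y_k]\succeq M_k^{-1}/(3T)$. As $e^{-y}\le1-y/2$ on $[0,\log3]$, it follows that
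$$\log\mathbb E_k[e^{-Y_k}]\preceq\mathbb E_k[e^{-Y_k}]-I\preceq-M_k^{-1}/(6T).$$

We now use Tropp's supermartingale method [16]. By Lieb's concavity theorem,
$$\mathbb E\operatorname{tr}\exp(A+X)\le\operatorname{tr}\exp(A+\log\mathbb E[e^X])$$
for a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$. Apply this conditionally with $X=-Y_k$, for $k=T-1,\dots,0$. Since $\operatorname{tr}\exp$ is monotone, we get
$$\mathbb E\operatorname{tr}\exp\Big(\frac S{6T}-\sum_{k<T}Y_k\Big)\le T.$$
By (5.2) this implies $\mathbb E\exp(\|S\|/(6T))\le(T+1)^3$. Markov's inequality gives $\|S\|\le24T\log(T+1)$ with probability at least $1-1/(T+1)$. The assertions now follow from (5.1) and (2.1). ∎

## 6 Discussion and examples

By the Cauchy–Schwarz inequality, every order satisfies $K^\pi\le\sqrt{T\tau}$. The first example shows that a familiar process attains this rate, and that reordering removes all of the growth.

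**Example 1** Let $\xi_t=\eta_1+\dots+\eta_t$, where the $\eta_t$ are independent and standard normal. Then $\tau=T(T+1)/2$, and in chronological order
$$K^\pi(\mathbf 1/\sqrt T)=T^{-1/2}\sum_{k=1}^T(T-k+1)=\sqrt\tau\,\sqrt{(T+1)/2}.$$
Given $m$, let $q:=\lfloor T/(m+1)\rfloor+1$. Approximate $\xi_t$ by $\xi_{q\lfloor t/q\rfloor}$, with $\xi_0:=0$. This linear approximation has rank at most $m$, and its error variance in each coordinate is at most $T/(m+1)$. Hence $s_m\le T^2/(m+1)\le2\tau/(m+1)$. By (4.5), the best order has $K^\pi=O(\sqrt\tau)$.

For the equicorrelated average with fixed $r\in(0,1)$, (4.7) shows that $B_T(r)\sim\sqrt{1-r}\,\log T$, while the bound $\mathsf{AV@R}_{\alpha^T}(\bar\xi)$ grows like $\sqrt T$. One might attribute the smaller rate to exchangeability and light tails. The next example shows that these two properties are not enough.

**Example 2** Let $\rho=\mathsf{AV@R}_\alpha$ with $\alpha\le1/4$. Let $T=2n$ with $n\ge2$, and put $\varepsilon:=2^{-n}$. Denote the standard normal distribution by $\mu$. Choose intervals $J_1=[0,z]$ and $J_2=[M,\infty)$ with $\mu(J_1)=1/4$ and $\mu(J_2)=\varepsilon/2$. Define
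$$P_1:=\tfrac12\mu(\cdot|J_1)+\tfrac12\mu(\cdot|J_2),\qquad P_0:=\frac{\mu-\varepsilon P_1}{1-\varepsilon}.$$
Then $P_0$ is a probability measure, $P_0(J_2)=0$, and $dP_1/dP_0\ge2$ on $J_1$. With probability $\varepsilon$ let $\xi$ be an iid sample from $P_1$, and otherwise let it be an iid sample from $P_0$. The vector $\xi$ is exchangeable and has standard normal marginals.

Each observation in $J_1$ at least doubles the posterior odds of $P_1$. As long as all observations lie in $J_1$, the next one therefore lies in $J_1$ with conditional probability at least $1/4$. After $n$ such observations the odds are at least one, so the next observation lies in $J_2$ with conditional probability at least $1/4$. Once that happens, each later observation lies in $J_2$ with conditional probability $1/2$.

On $J_1^n\times J_2^n$ we have $\bar\xi\ge M/2$. If $Y\ge c$ on an event of probability at least $\alpha$, then $\mathsf{AV@R}_\alpha(Y)\ge c$. Backward induction thus gives, in every order,
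$$\rho^\pi(\bar\xi)\ge M/2=\big(\tfrac12+o(1)\big)\sqrt{T\log2}.$$

We have not optimized the numerical constants. In particular, we do not know whether the factor $5$ in Proposition 5.1 can be replaced by $1+o(1)$.

## 7 Appendix

**Proof of Proposition 4.4.** Let $T=2^n$. For $0\le j\le n$, split $\{1,\dots,T\}$ into $2^j$ consecutive intervals of equal length, called intervals of level $j$. Let $\Pi_j$ be the orthogonal projection onto the vectors that are constant on each of them. Put
$$t_0:=\sigma_0,\qquad t_j:=\tfrac12\sigma_{2^j-1}\quad(1\le j\le n),\qquad t_{n+1}:=0,$$
and define
$$a_j:=t_j-t_{j+1}\ge0,\qquad\Sigma:=\sum_{j=0}^na_j2^{-j}\Pi_j.$$
Since $a_n>0$ and $\Pi_n=I$, this matrix is positive definite. Its trace is $\sigma_0$. If $2^{j-1}\le m<2^j$ with $1\le j\le n$, then the terms of level less than $j$ have a sum of rank at most $m$. Hence $s_m\le t_j\le\sigma_m$. Note also that $a_0\ge\sigma_0/2\ge t_1$.

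Let $w:=\mathbf 1/\sqrt T$. For a set $S$ of indices, let $v(S)$ be the minimum of $(w-c)^{\mathsf T}\Sigma(w-c)$ over vectors $c$ supported on $S$. For $\xi\sim N(0,\Sigma)$, this is the conditional variance of $w^{\mathsf T}\xi$ given the coordinates in $S$. We claim that
$$v(S)\ge\frac{t_j}{16k}\qquad\text{if }|S|=k=2^{j-1},\quad1\le j\le n.\tag{7.1}$$

Take $c$ supported on $S$ and put $x:=w^{\mathsf T}c$. Level zero contributes $a_0(1-x)^2$, which is enough if $x\le3/4$. Suppose that $x>3/4$. For $i\ge j$, cover $S$ by exactly $k$ intervals of level $i$, and let $u$ be the indicator of their union, scaled to unit length. With $\beta:=k2^{-i}\le1/2$ we have $u^{\mathsf T}w=\sqrt\beta$ and $u^{\mathsf T}c=x/\sqrt\beta$. Since $\Pi_iu=u$,
$$2^{-i}\|\Pi_i(w-c)\|^2\ge2^{-i}\big(u^{\mathsf T}(w-c)\big)^2=\frac{(x-\beta)^2}k\ge\frac1{16k}.$$
Multiplying by $a_i$ and summing over $i\ge j$ proves (7.1).

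Next we expand $v(S)$ as a sum over walks (cf., [12]). The numbers $\ell_j:=\sum_{i\ge j}a_i2^{-i}$ are the eigenvalues of $\Sigma$, and they are nonincreasing in $j$. We have
$$\Sigma^{-1}=\ell_n^{-1}(I-Q),\qquad Q:=\ell_n\sum_{j<n}(\ell_{j+1}^{-1}-\ell_j^{-1})\Pi_j.$$
The matrix $Q$ has nonnegative entries, and its eigenvalues lie in $[0,1)$. If $U$ is the complement of $S$, then
$$v(S)=\ell_n\sum_{l\ge0}w_U^{\mathsf T}(Q_U)^lw_U.$$
Give each finite sequence of indices $(i_0,\dots,i_l)$, called a walk, the weight $(\ell_n/T)Q_{i_0i_1}\cdots Q_{i_{l-1}i_l}\ge0$. Then $v(S)$ is the total weight of the walks that avoid $S$.

Fix an order $\pi$. The number $w^{\mathsf T}\Delta_iw$ is the weight of the walks that visit $\pi(i)$ but none of $\pi(1),\dots,\pi(i-1)$. For any set $J$ of steps, a walk avoiding $\pi(J)$ is counted at some step outside $J$. Therefore
$$\sum_{i\notin J}w^{\mathsf T}\Delta_iw\ge v(\pi(J)).\tag{7.2}$$

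Let $y_1\ge\dots\ge y_T$ be the numbers $\sqrt{w^{\mathsf T}\Delta_iw}$ in decreasing order. Apply (7.1) and (7.2) to the steps carrying the $2^{j-1}$ largest of them. This gives
$$\frac{\sqrt{t_j}}4\le2^{(j-1)/2}\Big(\sum_{i>2^{j-1}}y_i^2\Big)^{1/2}\le2^{(j-1)/2}\sum_{l=j-1}^{n-1}2^{l/2}y_{2^l}.$$
Sum over $j$ and use $\sum_l2^ly_{2^l}\le2\sum_iy_i=2K^\pi(w)$. We obtain
$$\sum_{j=1}^n\sqrt{t_j}\le8(2+\sqrt2)K^\pi(w)\le28K^\pi(w).$$
Also $K^\pi(w)\ge\sqrt{w^{\mathsf T}\Sigma w}\ge\sqrt{\sigma_0/2}$. Finally, grouping the indices $m$ by $2^j\le m+1<2^{j+1}$ yields
$$\sum_{m=0}^{T-1}\frac{\sqrt{\sigma_m}}{m+1}\le\sum_{j=0}^n\sqrt{\sigma_{2^j-1}}\le29\sqrt2\,K^\pi(w)\le42K^\pi(w).\qquad∎$$
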